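# Training generative networks on fixed noise: the Wasserstein cost of Maximum Mean Discrepancy optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generators trained by minimizing the maximum mean discrepancy (MMD) on one fixed sample of $M$ noise inputs. Dziugaite, Roy and Ghahramani [9] bound the resulting error by the complexity of the generator class. Many generator classes describe the same distributions, so we ask how much of this error can be removed by choosing among them. For the model of all distributions on $[0,1]^D$, the best possible uniform error has order $M^{-1/2}$ if $D=1$, $\sqrt{(\log M)/M}$ if $D=2$, and $M^{-1/D}$ if $D\ge3$. For the RBF kernel of length-scale $\sqrt D$, the constants in both directions are absolute. Thus, with fixed noise, the MMD inherits the sample complexity of the Wasserstein distance. The planar upper bound strengthens the Ajtai–Komlós–Tusnády theorem: one noise sample attains their rate for all distributions simultaneously. We also give upper and lower bounds for arbitrary models, exact rates for smooth densities, and matching bounds for approximate minimizers of the training objective.

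## 1 Introduction

In this paper, we ask how many noise inputs are needed to train a generator. A generator $G_\theta$ turns a random input $w$ into a sample from a distribution $p_\theta$. Training compares the data with $G_\theta(w_1),\dots,G_\theta(w_M)$, and so these points must represent $p_\theta$ even when $\theta$ is chosen after seeing the noise.

We are interested in the case where the comparison is made by the MMD [12], as proposed by Dziugaite, Roy and Ghahramani [9] and by Li, Swersky and Zemel [16]. For a single $\theta$, the MMD between $p_\theta$ and its sample is $O(M^{-1/2})$ in every dimension. The estimation error bound of [9] can be much slower: it has order $M^{-1/p}$ when the generator class has fat-shattering exponent $p>2$.

Later work clarified where this term comes from. Briol et al. [3] and Chérief-Abdellatif and Alquier [4] obtain bounds with no complexity term when $p_\theta$ can be integrated exactly. Ni and Huo [18] restore the finite noise sample and bound the error by the Gaussian complexity of the generator class. Niu, Meier and Briol [19] obtain faster rates for a fixed smooth generator by quasi-Monte Carlo. These are upper bounds, and they take the generators as given. They leave open whether a rich model must pay a complexity term or has merely been parametrized badly.

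On the line, the term can be removed entirely. If each distribution is generated by its quantile function, the Dvoretzky–Kiefer–Wolfowitz inequality [8] gives error $O(M^{-1/2})$ for all distributions on $[0,1]$ at once. We show that this is impossible in every higher dimension, and we find the optimal rate. It is the classical rate of the empirical measure in Wasserstein distance, due to Dudley [7] for $D\ge3$ and, in the plane, to Ajtai, Komlós and Tusnády [1] for the uniform distribution and Talagrand [21] for general distributions. Those results treat one distribution at a time. Our upper bounds place the supremum over distributions inside the expectation, and our lower bounds hold for the much weaker MMD.

The closest work on choosing the generators is that of Li and Anantharam [15], who seek simultaneous couplings that are nearly optimal for every *pair* of distributions. Our criterion concerns the empirical process of the whole family. Our lower bounds start from the fact that two generators sharing an input form a coupling, an observation also used for approximation lower bounds in [23].

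## 2 Choosing a generator as optimization

Let $\mathbb X=[0,1]^D$, let $|\cdot|$ be the Euclidean norm, and let $\mathcal P$ be the set of Borel probability measures on $\mathbb X$. The Wasserstein distances $\mathsf W_1(P,P')$ and $\mathsf W_\infty(P,P')$ are the least mean and the least essential supremum of $|X-X'|$ over couplings of $P$ and $P'$.

A *generator family* $G$ consists of an arbitrary probability space of noise inputs and measurable maps $G_\theta$, $\theta\in\Theta$, from that space to $\mathbb X$. No regularity in $\theta$ is assumed. Its *model* is the set of output laws $p_\theta$. The family is *universal* if its model is $\mathcal P$. Given i.i.d. inputs $w_1,\dots,w_M$, with $M\ge2$, write $\hat p_\theta=\frac1M\sum_m\delta_{G_\theta(w_m)}$.

### 2.1 MMD nets

Throughout, $k(x,y)=\phi(|x-y|^2)$ is a positive definite kernel with $\phi\in C^1[0,D]$, $\phi(0)=1$ and $\phi'<0$. Examples are the rational quadratic kernel and the RBF kernel $\exp(-|x-y|^2/2\ell^2)$. With feature map $\Phi(x)=k(x,\cdot)$,
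$$\mathrm{MMD}(P,P')=\Big\|\int\Phi\,d(P-P')\Big\|_{\mathcal H}.$$
The map $\Phi$ is Lipschitz with constant $L=(2\max|\phi'|)^{1/2}$, and so $\mathrm{MMD}\le L\,\mathsf W_1$. For the RBF kernel, $L=1/\ell$.

Let $\hat p_{\rm data}$ be the empirical measure of $N\ge2$ i.i.d. draws from $p_{\rm data}$, independent of the noise. MMD nets minimize the unbiased estimate $\mathrm{MMD}_u^2(\theta)$, in which the within-sample kernel averages run over distinct indices only. Because $k(x,x)=1$ and $|k|\le1$,
$$0\le \mathrm{MMD}^2(\hat p_{\rm data},\hat p_\theta)-\mathrm{MMD}_u^2(\theta)\le 2/M+2/N. \tag{1}$$
We call $\theta$ an *$\eta$-minimizer* if $\mathrm{MMD}_u^2(\theta)$ is within $\eta$ of its infimum.

### 2.2 The parameter as an adversary

Since training may select any $\theta$ after the noise is drawn, we define the *simulation error* of a family, and of a model $\mathcal M\subset\mathcal P$, by
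$$S_M(G)=E\sup_\theta \mathrm{MMD}(p_\theta,\hat p_\theta),\qquad S_M^*(\mathcal M)=\inf_G S_M(G).$$
The infimum is over all families whose model contains $\mathcal M$. Expectations of suprema are outer expectations. Our lower bounds use only finite subfamilies, so they do not depend on this convention.

## 3 Dyadic and median-cut generators

We now describe two universal families, indexed by $P\in\mathcal P$. Neither depends on $M$ or on the kernel.

For $D\neq2$, we use the *dyadic generator*, a version of the familiar inverse transform along a space-filling curve (see [11]). Let $\mathcal D_j$ be the partition of $\mathbb X$ into dyadic cubes of side $2^{-j}$. Assign to each cube $Q$ a half-open interval $I_Q\subset[0,1)$ of length $P(Q)$, so that the intervals of its children partition $I_Q$. For $w$ uniform on $[0,1)$, let $G_P(w)$ be the point common to the closures of all cubes $Q$ with $w\in I_Q$.

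For $D=2$, the direct analysis of this generator gives $(\log M)/\sqrt M$. To reach the optimal rate, we cut the output space at medians and the noise space at midpoints. Median cuts along a longest side appear in color quantization [13] and, for densities bounded above and below, in matching [10]. To handle arbitrary distributions, we let the two cells overlap when a cut is very uneven.

> **Algorithm 1: the median-cut generator.** Each node $v$ of a binary tree holds a half-open noise rectangle $R_v$, a closed output rectangle $Q_v$, and a distribution $P_v$ on $Q_v$. The root holds $([0,1)^2,[0,1]^2,P)$. The children $v',v''$ of $v$ are formed as follows.
>
> 1. Choose a coordinate along which $Q_v$ is longest. Let $t_v\in[0,1]$ be the relative position of a median of $P_v$ in that coordinate.
> 2. Write $P_v=\frac12(P_{v'}+P_{v''})$, with $P_{v'}$ supported weakly below the median and $P_{v''}$ weakly above it. Mass on the median line is divided as needed.
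> 3. Let $Q_{v'}$ be the lower fraction $t'_v=\max(t_v,\frac1{16})$ of $Q_v$, and $Q_{v''}$ the upper fraction $t''_v=\max(1-t_v,\frac1{16})$.
> 4. Let $R_{v'},R_{v''}$ be the lower and upper halves of $R_v$ in the same coordinate.
>
> Given $w$ uniform on $[0,1)^2$, follow the path of nodes with $w\in R_v$, and output the limit $G_P(w)$ of the lower-left corners of the $Q_v$.

We check in the appendix that both generators have law $P$.

## 4 Simulation bounds for MMD

Define the rate
$$r_D(M)=\begin{cases}M^{-1/2}&\text{if }D=1,\\ \sqrt{(\log M)/M}&\text{if }D=2,\\ M^{-1/D}&\text{if }D\ge3.\end{cases}$$

**Theorem 1 (universal families).**

(a) *The families of Section 3 satisfy, with $C$ absolute,*
$$E\sup_{P\in\mathcal P}\mathsf W_1\Big(P,\frac1M\sum_{m=1}^M\delta_{G_P(w_m)}\Big)\le C\sqrt D\,r_D(M).$$

(b) *Every universal family satisfies $S_M(G)\ge c\,r_D(M)$, where $c>0$ depends only on $D$ and $k$.*

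(c) *For the RBF kernel with $\ell=\sqrt D$, there are absolute constants $c,C>0$ such that, for all $D$ and $M$,*
$$c\,r_D(M)\le S_M^*(\mathcal P)\le C\,r_D(M).$$

The length-scale in (c) is of the order given by the median heuristic for data spread over the cube. For $D\ge3$, even the constant error $c/2$ then requires $M\ge2^D$ inputs, whatever the architecture and the noise distribution.

For other models, our bounds use a truncated form of Talagrand's $\gamma_2$ functional [22]. It depends only on the distributions in the model.

**Definition 1 (chaining functional).** For a metric $d$ on $\mathcal P$, let
$$\Gamma_M(\mathcal M,d)=\frac1{\sqrt M}\inf_{(\mathcal A_i)}\ \sup_{P\in\mathcal M}\sum_{i\ge0:\,2^i\le M}2^{i/2}\,d(P,\mathcal A_i),$$
where the infimum is over sets $\mathcal A_i\subset\mathcal P$ with $|\mathcal A_i|\le2^{2^i}$.

**Theorem 2 (arbitrary models).** *There are $c,C>0$, depending only on $D$ and $k$, such that every nonempty $\mathcal M\subset\mathcal P$ satisfies*
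$$c\,\Gamma_M(\mathcal M,\mathsf W_1)-M^{-1/2}\ \le\ S_M^*(\mathcal M)\ \le\ C\big(\Gamma_M(\mathcal M,\mathsf W_\infty)+M^{-1/2}\big).$$

We do not claim that the two sides match for every model. They do for the smooth densities of Section 5.

A large simulation error would be harmless if it occurred only at parameters that fit the data badly. The next result shows that it also occurs among parameters that fit almost perfectly.

**Theorem 3 (estimation error).** *Let constants depend only on $D$ and $k$.*

(a) *For the families of Section 3, every $p_{\rm data}\in\mathcal P$ and every $\eta>0$,*
$$E\sup_{\eta\text{-minimizers }\theta}\mathrm{MMD}(p_{\rm data},p_\theta)\le C\big(r_D(M)+N^{-1/2}+\sqrt\eta\big).$$

(b) *Let $k$ be an RBF kernel, $D\ge3$, $N\ge M\ge C$, and $\eta=C(\log M)^{D+1}/M$. For every universal family there is $p_{\rm data}\in\mathcal P$ such that, with probability at least $1-2/M$, some $\eta$-minimizer $\theta$ has*
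$$\mathrm{MMD}(p_{\rm data},p_\theta)\ge cM^{-1/D}.$$

In the setting of (b), the worst-case squared error of these approximate minimizers therefore has optimal order $M^{-2/D}$. The theorem does not say which of them a particular optimizer will find. All proofs are in the appendix.

## 5 Examples

### 5.1 Smooth densities

Fix a non-integer $s>0$ and $B>1$. Let $\mathcal M_s$ consist of the densities $\rho\ge1/2$ on $\mathbb X$ with Hölder norm $\|\rho\|_{C^s}\le B$.

**Corollary 1 (smooth densities).** *Up to constants depending on $D,k,s,B$,*
$$S_M^*(\mathcal M_s)\asymp\begin{cases}M^{-1/2}&\text{if }s+1>D/2,\\ M^{-1/2}\log M&\text{if }s+1=D/2,\\ M^{-(s+1)/D}&\text{if }s+1<D/2.\end{cases}$$

### 5.2 Networks and fat-shattering

A finite network is not exactly universal, but the lower bound tolerates approximation. Since $\sum_{2^i\le M}2^{i/2}\le4\sqrt M$, if every member of $\mathcal M$ is within $\mathsf W_1$-distance $\varepsilon$ of $\mathcal M'$, then
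$$\Gamma_M(\mathcal M,\mathsf W_1)\le\Gamma_M(\mathcal M',\mathsf W_1)+4\varepsilon. \tag{2}$$
Let $D\ge2$ and let $M$ be large. By Theorem 2 and Lemma 4 below, any architecture that approximates every distribution within a small multiple of $r_D(M)$ in $\mathsf W_1$ has simulation error at least $c\,r_D(M)$.

We can also identify the best exponent in the theorem of [9]. Its hypotheses are bounds $\mathrm{fat}_\varepsilon\le\gamma\varepsilon^{-p}$, with $p\in\mathbb N$, for
$$\mathcal G=\{k(x,G_\theta(\cdot)):x\in\mathbb X,\ \theta\in\Theta\}$$
and for a subclass of $\mathcal G$. Here $\mathrm{fat}_\varepsilon$ is the largest number of points on which the class realizes every pattern of lying at least $\varepsilon$ above or below some fixed thresholds.

**Corollary 2 (optimal exponent).** *For $D\ge2$, every universal family satisfying such a bound for $\mathcal G$ has $p\ge D$. The dyadic family satisfies it with $p=D$.*

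For $D\ge3$, the best bound that [9] can give on the squared error of a universal family thus has order $M^{-1/D}$, compared with $M^{-2/D}$ in Theorem 3.

## 6 Conclusion

The MMD can be estimated at a dimension-free rate for any one generator. When a fixed i.i.d. noise sample must serve a whole model, the Wasserstein geometry of the model imposes an error that no reparametrization removes. Our lower bounds do not apply to procedures that redraw the noise, as the training algorithm of [9] periodically does, and they give one reason to do so.

## A Proofs

We first collect notation and known results. Constants $c,C>0$ may change from line to line. They may depend on $D,k,s,B$, except in the cited results (F1)–(F5), in Lemma 1, and in the proofs of Theorem 1(a) and 1(c), where they are absolute.

Let $\sigma_1,\sigma_2,\dots$ be independent Rademacher variables, and write
$$\xi(h)=\frac1M\sum_m h(w_m)-Eh(w_1),\qquad \mathfrak R(\mathcal F)=E\sup_{h\in\mathcal F}\Big|\frac1M\sum_m\sigma_mh(w_m)\Big|.$$
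For finite $T\subset\mathbb R^n$, let $b(T)=E\max_{t\in T}\sum_i\sigma_it_i$. The first four facts below are standard [14, 24].

**(F1)** We have $E\sup_{\mathcal F}|\xi(h)|\le2\mathfrak R(\mathcal F)$ and $\mathfrak R(\{|h|:h\in\mathcal F\})\le2\mathfrak R(\mathcal F)$. If $|h|\le1$ on $\mathcal F$, then $\mathfrak R(\mathcal F)\le2E\sup_{\mathcal F}|\xi(h)|+M^{-1/2}$.

**(F2)** (McDiarmid.) If changing one input changes a function of $w_1,\dots,w_M$ by at most $2a/M$, then each of its tails at distance $t$ from the mean has probability at most $e^{-Mt^2/2a^2}$. In particular, for Hilbert-valued $h$ with $\|h\|\le a$,
$$\Pr\big(\|\xi(h)\|>a(1+\sqrt{2u})/\sqrt M\big)\le e^{-u}.$$

**(F3)** We have $b(T)\le\sqrt{2\log|T|}\,\max_{t\in T}|t|$.

**(F4)** Unions $A$ of at most $n$ intervals form a class of VC dimension $2n$, and $E\sup_A|\xi(1_A)|\le C\sqrt{n/M}$.

**(F5)** (Bednorz and Latała [2, Thm. 1.1], combined with Talagrand's majorizing measure theorem [20].) For finite $T\subset\mathbb R^n$, there are sets $U,V,V_0,V_1,\dots$ with $T\subset U+V$, $|V_i|\le2^{2^i}$, and
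$$\sup_{u\in U}\|u\|_1\le Cb(T),\qquad \sup_{v\in V}\sum_{i\ge0}2^{i/2}\mathrm{dist}_2(v,V_i)\le Cb(T).$$

**(F6)** (García Trillos and Slepčev [10, Thm. 1.2].) Two densities on the unit cube with equal mass and values in $[1/\lambda,\lambda]$ satisfy $\mathsf W_\infty(\rho,\rho')\le C(\lambda,D)\|\rho-\rho'\|_\infty$. By scaling, the bound improves by a factor $2^{-j}$ if they give equal mass to each cube of $\mathcal D_j$.

Finally, if some $p_\theta$ is uniform, then $k(0,G_\theta(w))$ is bounded with a fixed positive variance. Comparing second and fourth moments gives
$$S_M(G)\ge E|\xi(k(0,G_\theta))|\ge cM^{-1/2}. \tag{3}$$

### A.1 Arbitrary models

**Lemma 1.** *Every finite $T\subset\mathbb R^n$ has subsets $T_i$ with $|T_i|\le2^{2^i}$ and*
$$\max_{t\in T}\sum_{2^i\le n}2^{i/2}\mathrm{dist}_1(t,T_i)\le C\sqrt n\,b(T).$$
*In particular, $T$ is covered by $2^n$ $\ell_1$-balls of radius $C_1b(T)$, with $C_1$ absolute.*

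*Proof.* Write $t=u+v$ as in (F5). Then $\mathrm{dist}_1(t,V_i)\le Cb(T)+\sqrt n\,\mathrm{dist}_2(v,V_i)$. Replacing each point of $V_i$ by a nearest point of $T$ at most doubles this distance. Summing over $i$ gives the first claim, and keeping only the last term gives the second. ∎

**Lemma 2.** *A finite generator family with model $\mathcal M$ satisfies $\Gamma_M(\mathcal M,\mathsf W_1)\le C\,\mathfrak R(\mathcal G)$.*

*Proof.* Let $x_0=0$, let $x_1,\dots,x_D$ be the standard basis, and put $F(y)=(k(x_j,y))_{j=0}^D$. Since $2y_j=1+|y|^2-|y-x_j|^2$ and $\phi^{-1}$ is Lipschitz, $\|F(y)-F(y')\|_1\ge c|y-y'|$.

Let $T\subset\mathbb R^{(D+1)M}$ consist of the vectors $t_\theta=(F(G_\theta(w_m)))_{m\le M}$, and set
$$Z=\max_{\theta,\theta'}\big|\xi\big(\|F\circ G_\theta-F\circ G_{\theta'}\|_1\big)\big|.$$
Treating the $D+1$ coordinates separately gives $E\,b(T)\le(D+1)M\,\mathfrak R(\mathcal G)$ and, by (F1), $EZ\le8(D+1)\mathfrak R(\mathcal G)$. Fix a noise sample for which $b(T)/M+Z\le C\mathfrak R(\mathcal G)$.

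For a fresh input $w$, the pair $(G_\theta(w),G_{\theta'}(w))$ is a coupling of $p_\theta$ and $p_{\theta'}$. Hence
$$c\,\mathsf W_1(p_\theta,p_{\theta'})\le E\|F(G_\theta(w))-F(G_{\theta'}(w))\|_1\le\|t_\theta-t_{\theta'}\|_1/M+Z.$$
Apply Lemma 1 to $T$, and let $\mathcal A_i$ contain one $p_\theta$ for each point $t_\theta\in T_i$. This gives $\Gamma_M(\mathcal M,\mathsf W_1)\le C(b(T)/M+Z)$. ∎

*Proof of Theorem 2.* Each $k(x,\cdot)$ has norm one in $\mathcal H$, so (F1) gives $\mathfrak R(\mathcal G)\le2S_M(G)+M^{-1/2}$. Lemma 2 now proves the lower bound for finite $\mathcal M$. Every $\mathcal M$ is totally bounded in $\mathsf W_1$, and so (2) extends the bound to all models.

For the upper bound, we build the generators along the chain. Let $n=\lfloor\log_2M\rfloor$ and fix sets $\mathcal A_0,\dots,\mathcal A_n$ as in Definition 1. For $P\in\mathcal M$, let $P_i$ be a $\mathsf W_\infty$-nearest point of $\mathcal A_i$, and put $P_{n+1}=P$.

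For each pair of distributions $\mu,\mu'$, disintegrate an optimal $\mathsf W_\infty$-coupling. This gives a measurable map $T_{\mu,\mu'}$ such that $T_{\mu,\mu'}(X,u)\sim\mu'$ when $X\sim\mu$ and $u$ is an independent uniform variable. Redefining it to equal $x$ on a null set, we may assume $|T_{\mu,\mu'}(x,u)-x|\le\mathsf W_\infty(\mu,\mu')$ everywhere.

Take independent uniform variables $(u_0,\dots,u_{n+1})$ as the noise. Let $G^0(u_0)$ have law $P_0$ and depend on $P$ only through $P_0$. Define
$$G^i=T_{P_{i-1},P_i}(G^{i-1},u_i),\qquad G_P=G^{n+1}.$$
Then $G_P$ has law $P$, and $\Phi\circ G_P=\sum_{i\le n+1}h_i$, where $h_0=\Phi\circ G^0$ and $h_i=\Phi\circ G^i-\Phi\circ G^{i-1}$. These functions are bounded in norm by $a_0=1$ and $a_i=L\,\mathsf W_\infty(P_{i-1},P_i)$.

For $i\le n$, the pair $(h_i,a_i)$ is determined by $(P_0,\dots,P_i)$, which takes at most $2^{2^{i+1}}$ values. Apply (F2) with $u=2^i(2+z)$, $z\ge1$, to all of them. The total failure probability is at most $\sum_ie^{-2^iz}\le2e^{-z}$. Thus there is a random variable $Z$ with $EZ\le C$ such that, for all $P$,
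$$\|\xi(\Phi\circ G_P)\|\le ZM^{-1/2}\sum_{i\le n}2^{i/2}a_i+2a_{n+1}.$$
The bound follows from $a_i\le L\big(\mathsf W_\infty(P,P_{i-1})+\mathsf W_\infty(P,P_i)\big)$ for $i\ge1$. ∎

### A.2 Lower bounds for universal families

**Lemma 3.** *Suppose distributions $P_\tau$, $\tau\in\{\pm1\}^n$, satisfy $\mathsf W_1(P_\tau,P_{\tau'})\ge\sum_lu_l|\tau_l-\tau'_l|$, with $u_l\ge0$. If $\tau$ is uniform and $|\mathcal A|\le2^{2^i}$, then*
$$2E\,\mathsf W_1(P_\tau,\mathcal A)\ge\sum_lu_l-\Big(2^{i+1}\sum_lu_l^2\Big)^{1/2}.$$

*Proof.* Replace each member of $\mathcal A$ by a nearest $P_{\tau'}$, which at most doubles the distance. Then use $|\tau_l-\tau_l'|=1-\tau_l\tau_l'$ and (F3). ∎

Below, $j(i)$ denotes the least $j$ with $2^{jD}\ge32\cdot2^i$.

**Lemma 4.** *For $D\ge2$, there is a finite $\mathcal M_0\subset\mathcal P$ with $\Gamma_M(\mathcal M_0,\mathsf W_1)\ge c\,r_D(M)$.*

*Proof.* If $D=2$, let $\mathcal J=\{j(i):2^i\le M\}$. If $D\ge3$, let $\mathcal J$ contain only the largest of these levels. Put $\alpha=|\mathcal J|^{-1/2}$. Let $h_Q$ equal $1$ and $-1$ on the two halves of the cube $Q$, split along the first coordinate, and $0$ elsewhere. Let $\mathcal M_0$ consist of the probability densities
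$$\rho_\tau=\prod_{j\in\mathcal J}\Big(1+\alpha\sum_{Q\in\mathcal D_j}\tau_Qh_Q\Big),$$
and draw the signs $\tau_Q$ independently and uniformly.

Fix $j=j(i)\in\mathcal J$ and condition on the signs at the other levels. Let $\rho^{(j)}$ be the product with level $j$ omitted, and let $d(x)$ be the distance from $x$ to the boundary of its cube in $\mathcal D_{j+1}$. The function $d\sum_{Q\in\mathcal D_j}\mathrm{sgn}(\tau_Q-\tau'_Q)h_Q$ is 1-Lipschitz. Testing against it shows that Lemma 3 applies with
$$u_Q=\alpha\int_Q\rho^{(j)}(x)\,d(x)\,dx.$$
We have $E\rho^{(j)}(x)=1$ and $E\rho^{(j)}(x)^2\le(1+\alpha^2)^{|\mathcal J|}\le e$. Therefore $Eu_Q=\bar u:=c\alpha2^{-j(D+1)}$ and, by Minkowski's inequality, $Eu_Q^2\le e\bar u^2$. With $n=2^{jD}\ge32\cdot2^i$,
$$2E\,\mathsf W_1(\rho_\tau,\mathcal A_i)\ge\bar u\big(n-\sqrt{2^{i+1}en}\big)\ge\bar un/2\ge c\alpha2^{-i/D}.$$
Bound the supremum in Definition 1 below by the average over $\tau$. For $D\ge3$, the last term gives $cM^{-1/D}$. For $D=2$, each of the $\lfloor\log_2M\rfloor+1\ge|\mathcal J|$ terms gives $c\alpha M^{-1/2}$, for a total of at least $c\sqrt{(\log M)/M}$. ∎

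*Proof of Theorem 1(b).* For $D=1$, use (3). For $D\ge2$, Theorem 2 and Lemma 4 give $S_M(G)+M^{-1/2}\ge c\,r_D(M)$, and (3) absorbs the second term. ∎

The constants in this argument deteriorate with $D$. To avoid that, we pass to $2^DM$ inputs, which lets us test all $2^D$ sign directions while changing $M^{-1/D}$ by only a factor of two. We use the expansion of the RBF feature map into orthogonal components,
$$\Phi=\bigoplus_{j\ge0}\Phi_j,\qquad\Phi_j(x)=e^{-|x|^2/2\ell^2}\frac{x^{\otimes j}}{\ell^j\sqrt{j!}}. \tag{4}$$

*Proof of Theorem 1(c).* The upper bound follows from part (a), proved below, since $L=D^{-1/2}$. For the lower bound, part (b) lets us assume $D\ge3$.

Put $\Psi(x)=\sqrt{eD}\,\Phi_1(x)=e^{1/2-|x|^2/2D}x$ and $H_\theta=\Psi\circ G_\theta$. The intermediate value theorem along rays from the origin gives $\mathbb X\subset\Psi(\mathbb X)$, and clearly $\Psi(\mathbb X)\subset[0,\sqrt e]^D$. So every finitely supported distribution on $\mathbb X$ is the law of some $H_\theta$. Moreover,
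$$\|\xi(H_\theta)\|_1\le\sqrt e\,D\;\mathrm{MMD}(p_\theta,\hat p_\theta). \tag{5}$$

Let $K=2^DM$, $n=KD$, $\nu=\lceil(4K)^{1/D}\rceil$ and $q=2000$. Divide the grid $\{0,\dots,\nu q-1\}^D/(\nu q)$ into $\nu^D$ blocks of $q^D$ points. For each way of choosing one point per block, keep one $\theta$ for which $H_\theta$ is uniform on the chosen points. Draw $K$ noise inputs, and let $T\subset\mathbb R^n$ consist of the sequences $(H_\theta(w_m))_{m\le K}$.

*A lower bound on $b(T)$.* For each $\theta$, the expected number of entries that repeat an earlier one is at most $K^2/(2\nu^D)\le K/8$. So the sequence has at least $K/2$ distinct entries with probability at least $3/4$. Consequently, with probability at least $1/2$, this holds for at least half of the parameters.

Such a sequence determines the chosen point in $K/2$ blocks, so it arises from at most a fraction $q^{-DK/2}$ of the parameters. On this event,
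$$|T|\ge\tfrac12q^{n/2}>(6e)^n.$$
By comparison of volumes, an $\ell_1$-ball of radius $n/(\nu q)$ contains at most $(3n)^n/n!\le(3e)^n$ points of $\mathbb Z^n/(\nu q)$. Hence $2^n$ such balls cannot cover $T$, and Lemma 1 gives $C_1b(T)>n/(\nu q)$. Since $\nu\le8K^{1/D}$,
$$E\,b(T)\ge c\,nK^{-1/D}.$$

*An upper bound on $b(T)$.* Let $\mu_\theta=EH_\theta(w_1)$ and
$$a(j)=E\max_\theta\Big\|\sum_{m\le j}(H_\theta(w_m)-\mu_\theta)\Big\|_1.$$
This sequence is subadditive and, by Jensen's inequality, nondecreasing. So $a(j)\le(j/M+1)a(M)$. By (5), $a(M)\le\sqrt e\,DM\,S_M(G)$.

View the $n$ signs in $b(T)$ as vectors $\sigma_1,\dots,\sigma_K\in\{\pm1\}^D$. Condition on them and group the inputs by the value of $\sigma_m$. There are $2^D$ groups, and a group of size $j$ contributes at most $a(j)$ after centering. The centered terms therefore contribute at most
$$(K/M+2^D)\,a(M)\le2\sqrt e\,n\,S_M(G).$$
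The means contribute at most $\sqrt e\,E\|\sum_m\sigma_m\|_1\le\sqrt e\,nK^{-1/2}$.

Combining the two bounds,
$$2S_M(G)+K^{-1/2}\ge cK^{-1/D}.$$
Since $K^{-1/2}\le K^{-1/6}K^{-1/D}$ and $K^{-1/D}=M^{-1/D}/2$, the claim follows once $K$ exceeds an absolute constant. Only finitely many pairs $(D,M)$ remain, and (3) covers them. ∎

### A.3 Upper bounds for universal families

By Kantorovich duality, we must bound $E\sup_{P,f}|\xi(f\circ G_P)|$ over 1-Lipschitz functions $f$.

*Proof of Theorem 1(a) for $D\ne2$.* Let $x_j(w)$ be the center of the cube $Q\in\mathcal D_j$ with $w\in I_Q$. Its law converges weakly to $P$, and $x_j\to G_P$ uniformly, so $G_P$ has law $P$. The function $f\circ x_j-f\circ x_{j-1}$ is constant on each $I_Q$, $Q\in\mathcal D_j$, and bounded by $\sqrt D\,2^{-j}$. Telescoping gives
$$|\xi(f\circ G_P)|\le\sqrt D\Big(2^{-J}+\sum_{j=1}^J2^{-j}\sum_{Q\in\mathcal D_j}|\xi(1_{I_Q})|\Big).$$
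Splitting the inner sum by sign and applying (F4), its supremum over $P$ has mean at most $C\sqrt{2^{jD}/M}$. Take $J=\lfloor(\log_2M)/D\rfloor$. The resulting geometric series has ratio $2^{D/2-1}$, and the total is at most $C\sqrt D\,r_D(M)$. ∎

We turn to Algorithm 1. Write $|v|$ for the depth of a node and $|Q_v|$ for area, and set
$$\pi_v=(2^{-|v|}|Q_v|)^{1/2},\qquad\delta_v=|t_v-\tfrac12|.$$
Call $v$ *balanced* if $\frac1{16}\le t_v\le\frac{15}{16}$. The children of a balanced node partition $Q_v$ up to a null set. At any other node, $\delta_v\ge7/16$. By induction, every $Q_v$ has aspect ratio at most 16, so $\mathrm{diam}\,Q_v\le C|Q_v|^{1/2}$.

**Lemma 5.** *For every $P$ and $j$,*
$$\sum_{|v|=j}\pi_v\le1,\qquad\sum_{|v|=j}2^{-j}(2^j\pi_v)^{3/2}\le1,\qquad\sum_v\pi_v\delta_v^2\le C.$$

*Proof.* We have $(\pi_{v'}+\pi_{v''})/\pi_v=\sqrt{t_v'/2}+\sqrt{t_v''/2}\le1-c\delta_v^2$. At balanced nodes this follows from strong concavity of the square root on $[0,1]$. At other nodes the sum is at most $32^{-1/2}+2^{-1/2}<0.89$. Telescoping gives the first and third claims.

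In the second sum, the ratio of the children's terms to the parent's is $\frac12\big((2t_v')^{3/4}+(2t_v'')^{3/4}\big)$. This is at most 1 at balanced nodes, by concavity, and at most $\frac12(8^{-3/4}+2^{3/4})<0.95$ otherwise. ∎

In particular,
$$\sum_{|v|=j}2^{-j}\,\mathrm{diam}\,Q_v\le C2^{-j/2}. \tag{6}$$
Both $P$ and the law of $G_P$ are averages, over $|v|=j$, of distributions on $Q_v$. By (6), their $\mathsf W_1$-distance is zero, so $G_P$ has law $P$.

Now fix a 1-Lipschitz $f$. Let $g_v$ be the mean of $\nabla f$ on $Q_v$. Let $\lambda_v$ be the affine function with gradient $g_v$ and the same mean on $Q_v$ as $f$. Let $A_v$ be the coordinatewise increasing affine map taking the closure of $R_v$ onto $Q_v$, and put $f_v=\lambda_v\circ A_v$. These are affine approximations to $f\circ G_P$ on the noise rectangles. The next lemma is a square-function estimate for them, in the spirit of Dorronsoro's theorem [6].

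**Lemma 6.** *There are numbers $\chi_v\ge0$ with $\sum_v\pi_v\chi_v^2\le C$ such that, for each child $u$ of $v$,*
$$|f_u-f_v|\le C|Q_v|^{1/2}\chi_v\quad\text{on }R_u.$$

*Proof.* Take $\chi_v=\delta_v+\Delta_v+\beta_v$, where
$$\Delta_v=|g_{v'}-g_{v''}|,\qquad\beta_v=|Q_v|^{-3/2}\sup_{\mathrm{Lip}(\psi)\le1}\Big|\int_{Q_v}(\nabla f-g_v)\psi\Big|.$$
We may assume that $\psi$ vanishes at the center of $Q_v$, so $\beta_v\le C$. Also $|g_v|\le1$ and $\Delta_v\le2$. We prove three local inequalities, dropping the subscript $v$ and using primes for the children. Each holds trivially at an unbalanced node, where $\delta\ge7/16$, and so we verify them only at balanced nodes.

*Gradients.* Since $g=tg'+(1-t)g''$,
$$t|g'|^2+(1-t)|g''|^2-|g|^2=t(1-t)\Delta^2.$$
The differences $\pi'/\pi-t$ and $\pi''/\pi-(1-t)$ are each $O(\delta)$, and their sum is $O(\delta^2)$. As $\big||g'|^2-|g''|^2\big|\le2\Delta$, changing the weights to $\pi'/\pi$ and $\pi''/\pi$ costs $O(\delta\Delta+\delta^2)$. Thus
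$$\pi'|g'|^2+\pi''|g''|^2-\pi|g|^2\ge\pi(c\Delta^2-C\delta^2).$$
Summed over $|v|<J$, the left side telescopes to at most 1. Lemma 5 then gives $\sum_v\pi_v\Delta_v^2\le C$.

*Oscillations.* Splitting the integral that defines $\beta$ over the two children gives
$$\beta\le t^{3/2}\beta'+(1-t)^{3/2}\beta''+C\Delta.$$
We have $t=\frac12+O(\delta)$, both $\sqrt{\pi'/\pi}$ and $\sqrt{\pi''/\pi}$ equal $2^{-1/2}+O(\delta)$, and $\beta',\beta''\le C$. Hence
$$\sqrt\pi\,\beta\le\tfrac12\big(\sqrt{\pi'}\beta'+\sqrt{\pi''}\beta''\big)+C\sqrt\pi\,(\Delta+\delta).$$
Squaring, with $(x+y)^2\le\frac32x^2+3y^2$, yields
$$\pi\beta^2\le\tfrac34\big(\pi'\beta'^2+\pi''\beta''^2\big)+C\pi(\Delta^2+\delta^2).$$
Sum over $|v|<J$. The terms at depth $J$ total at most $C$, and the remaining terms in $\beta$ on the right can be absorbed on the left. So $\sum_v\pi_v\beta_v^2\le C$.

*Increments.* Choose coordinates so that $Q=[0,a]\times I$ is cut at $x_1=ta$. Let $\kappa(x_1)$ be the tent function that vanishes at $0$ and $a$ and equals 2 at $ta$. It is $(32/a)$-Lipschitz. By integration by parts, the mean of $f-\lambda$ on $Q''$ minus its mean on $Q'$ equals
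$$\frac a{2|Q|}\int_Q\kappa\,\partial_1(f-\lambda),$$
which is at most $16\beta|Q|^{1/2}$ in absolute value. Since $f-\lambda$ has mean zero on $Q$, each of the two means obeys the same bound.

The mean on $Q'$ is the value of $\lambda'-\lambda$ at the center of $Q'$, and $|g'-g|\le\Delta$. Therefore $|\lambda'-\lambda|\le C|Q|^{1/2}(\beta+\Delta)$ on $Q$. Finally, $|A'-A|\le a\delta$ on $R'$, and $\lambda$ is 1-Lipschitz. This bounds $|f_{v'}-f_v|$ as required, and the other child is symmetric. ∎

We may assume that $M$ is large. Let $J$ be the largest integer with $2^J\le M/(9\log M)$. Let $\mathcal E$ be the event that, for every $j\le J$, every dyadic rectangle of area $2^{-j}$ contains at most $2M2^{-j}$ noise inputs. There are at most $M^2$ such rectangles. By Chernoff's bound, each fails with probability at most $\exp(-M2^{-j}/3)\le M^{-3}$, so $\Pr(\mathcal E^c)\le1/M$.

For a dyadic rectangle $R$ of area $2^{-j}$, put
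$$\zeta_R=\sqrt{2^j/M}\ \sup\Big\{\Big|\sum_{m:\,w_m\in R}\sigma_mh(w_m)\Big|:\ h\text{ affine},\ |h|\le1\text{ on }R\Big\}.$$
Let $Z_j$ be the maximum of $\big(2^{-j}\sum_{R\in\mathcal T}\zeta_R^6\big)^{1/3}$ over all tilings $\mathcal T$ obtained from the square by $j$ rounds of halving, with the direction of each cut chosen freely.

**Lemma 7.** *On $\mathcal E$, we have $E_\sigma Z_j\le C$ for all $j\le J$.*

*Proof.* Rescale $R$ to $[-1,1]^2$. An affine function bounded by one is then a convex combination of $\pm1,\pm x_1,\pm x_2$. So $\zeta_R$ is the largest absolute value of three Rademacher sums, each of variance at most 2, and $E_\sigma e^{\zeta_R^2/8}\le3\sqrt2$. Given the noise, these variables are independent for disjoint rectangles.

To specify $l$ rectangles belonging to one tiling, it suffices to give $l$ leaves of the binary tree of depth $j$ and the cut directions at their ancestors. The number of ancestors is at most
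$$\sum_{i<j}\min(2^i,l)\le2l+l\log_2(2^j/l).$$
So there are at most $\exp(Cl\log(e2^j/l))$ possibilities.

Let $\zeta_{(l)}$ be the maximum over tilings of the $l$-th largest $\zeta_R$. A union bound gives
$$\Pr{}_\sigma(\zeta_{(l)}^2>u)\le\exp\big(l\,[C\log(e2^j/l)-u/8]\big),$$
and so $E_\sigma\zeta_{(l)}^6\le C\log^3(e2^j/l)$. Averaging over $1\le l\le2^j$ gives $E_\sigma Z_j^3\le C$. ∎

*Proof of Theorem 1(a) for $D=2$.* Normalize $f$ to vanish at the center of the square, so that $|f|\le1$. By (F1), it suffices to bound the Rademacher average of $\{f\circ G_P\}$. The event $\mathcal E^c$ contributes at most $1/M$, so we work on $\mathcal E$.

On $R_v$, we have $|f\circ G_P-f_v|\le2\,\mathrm{diam}\,Q_v$. By (6) and the definition of $\mathcal E$, replacing $f\circ G_P$ by the functions $f_v$ at depth $J$ costs at most $C2^{-J/2}$. Telescoping from the root and using Lemma 6,
$$\Big|\frac1M\sum_m\sigma_mf(G_P(w_m))\Big|\le C2^{-J/2}+\frac C{\sqrt M}\Big(Z_0^{1/2}+\sum_{|v|<J}\pi_v\chi_v\big(\zeta_{R_{v'}}+\zeta_{R_{v''}}\big)\Big).$$
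Hölder's inequality and the second claim of Lemma 5 give $\sum_{|v|=j}\pi_v\zeta_{R_v}^2\le Z_j$. Also $\pi_v\le\sqrt{32}\,\pi_u$ for each child $u$ of $v$. By Cauchy–Schwarz and Lemma 6, the right side above is at most
$$C2^{-J/2}+CM^{-1/2}\Big(\sum_{j=0}^JZ_j\Big)^{1/2}.$$
This no longer depends on $P$ or $f$. By Lemma 7, its mean is at most $C\sqrt{(\log M)/M}$. ∎

### A.4 Estimation error and examples

*Proof of Theorem 3.* For (a), compare an $\eta$-minimizer with the generator of $p_{\rm data}$. By (1) and the triangle inequality,
$$\mathrm{MMD}(p_{\rm data},p_\theta)\le2\,\mathrm{MMD}(p_{\rm data},\hat p_{\rm data})+2\sup_{\theta'}\mathrm{MMD}(p_{\theta'},\hat p_{\theta'})+\sqrt{\eta+2/M+2/N}.$$
The first term has mean at most $2N^{-1/2}$, and Theorem 1(a) bounds the second.

For (b), we first note that $\mathcal P$ has an $M^{-1/2}$-net in MMD with at most $e^\Lambda$ elements, where $\Lambda=C(\log M)^{D+1}$. Indeed, in (4), the components of degree above $C\log M$ have total norm at most $M^{-1/2}/4$. The other components lie in the unit ball of a space of dimension at most $C(\log M)^D$, where a volume bound applies.

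By Lemma 4 and Theorem 2, for large $M$ there is a finite subfamily $\Theta_0$ with
$$E\max_{\theta\in\Theta_0}\mathrm{MMD}(p_\theta,\hat p_\theta)\ge4\varepsilon,\qquad\varepsilon=cM^{-1/D}\ge M^{-1/2}.$$
By (F2), the maximum is at least $2\varepsilon$ with probability at least $1/2$. On this event, some $\theta\in\Theta_0$ and some net point $P$ satisfy
$$\mathrm{MMD}(\hat p_\theta,P)\le M^{-1/2}\quad\text{and}\quad\mathrm{MMD}(p_\theta,P)\ge\varepsilon.$$
One fixed net point therefore has this property with probability at least $e^{-\Lambda}/2$. Take it as $p_{\rm data}$, and define
$$Y=\min\{\mathrm{MMD}(\hat p_\theta,p_{\rm data}):\theta\in\Theta_0,\ \mathrm{MMD}(p_\theta,p_{\rm data})\ge\varepsilon\}.$$

Changing one noise input changes $Y$ by at most $2/M$. Since $\Pr(Y\le M^{-1/2})\ge e^{-\Lambda}/2$, the lower tail in (F2) forces $EY\le C\sqrt{\Lambda/M}$. The upper tail then gives $Y\le C\sqrt{\Lambda/M}$ with probability at least $1-1/M$. The same bound holds for $\mathrm{MMD}(\hat p_{\rm data},p_{\rm data})$, with the same probability.

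On both events, (1) shows that the parameter attaining $Y$ has $\mathrm{MMD}_u^2(\theta)\le C\Lambda/M$, while every parameter has $\mathrm{MMD}_u^2\ge-4/M$. It is thus an $\eta$-minimizer. ∎

*Proof of Corollary 1.* We show that both functionals in Theorem 2 have order
$$M^{-1/2}\sum_{2^i\le M}2^{i(1/2-(s+1)/D)}.$$
Together with (3), this gives the three stated rates.

For the lower bound, fix a nonzero smooth $\psi$ with integral zero and compact support in $(0,1)^D$. Let $\psi_Q$ be its copy on the cube $Q$, with the same height. With $J=j(\lfloor\log_2M\rfloor)$, put
$$\rho_\tau=1+c\sum_{j\le J}2^{-js}\sum_{Q\in\mathcal D_j}\tau_Q\psi_Q.$$
Let $\gamma=s-\lfloor s\rfloor\in(0,1)$. Between $x$ and $y$, a derivative of order $\lfloor s\rfloor$ of the $j$-th term changes by at most $C2^{-j\gamma}\min(1,2^j|x-y|)$. These bounds sum to at most $C|x-y|^\gamma$. The sup norms of all derivatives of order at most $\lfloor s\rfloor$ are summable too. So $\rho_\tau\in\mathcal M_s$ for small $c$, uniformly in $J$.

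Condition on the signs outside level $j=j(i)$, and test against a small multiple of $2^{-j}\sum_Q\mathrm{sgn}(\tau_Q-\tau'_Q)\psi_Q$. Lemma 3 applies with $u_Q=c2^{-j(s+1+D)}$ and gives $E\,\mathsf W_1(\rho_\tau,\mathcal A_i)\ge c2^{-i(s+1)/D}$. Summing over $i$ proves the lower bound.

For the upper bound, let $\Pi_0\rho=1$. For $j\ge1$, let $\Pi_j$ be the $L^2$-projection onto piecewise polynomials of degree at most $\lfloor s\rfloor$ on $\mathcal D_j$. Taylor's theorem gives $\|\rho-\Pi_j\rho\|_\infty\le C2^{-js}$. So $\Pi_{j+1}\rho-\Pi_j\rho$ lies in a sup-norm ball of radius $C2^{-js}$, in a space of dimension at most $C2^{jD}$.

Given any large $J$, partition this ball, for each $j<J$, into cells of diameter at most $2^{-Js}4^{j-J}$. These cells divide $\mathcal M_s$ into at most
$$\exp\Big(C\sum_{j<J}2^{jD}(J-j)\Big)\le\exp(C2^{JD})$$
classes. If $\rho,\rho'$ lie in one class, then $\rho'-\rho=\sum_{j\le J}h_j$, where $h_j$ has mean zero on each cube of $\mathcal D_j$ and $\|h_j\|_\infty\le C2^{-Js}4^{j-J}$. Here $h_J$ is the difference of the two remainders.

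Adding the $h_j$ to $\rho$ one at a time keeps the density in $[1/4,B+1]$. By (F6),
$$\mathsf W_\infty(\rho,\rho')\le C\sum_{j\le J}2^{-j}2^{-Js}4^{j-J}\le C2^{-J(s+1)}.$$
We can therefore choose $\mathcal A_i$ with $\sup_\rho\mathsf W_\infty(\rho,\mathcal A_i)\le C2^{-i(s+1)/D}$. ∎

*Proof of Corollary 2.* By [17, Thm. 2.35], as stated in [9], the bound $\mathrm{fat}_\varepsilon\le\gamma\varepsilon^{-p}$ implies that $\mathfrak R$ is at most $C_p\sqrt\gamma$ times $M^{-1/2}$, $M^{-1/2}\log^{3/2}M$ or $M^{-1/p}$, according as $p<2$, $p=2$ or $p>2$. If $p<D$, this is $o(r_D(M))$, uniformly over finite subfamilies. That contradicts Lemmas 2 and 4.

For the dyadic family, let $\varepsilon\le1$ and take the least $J\ge0$ with $L\sqrt D\,2^{-J}<2\varepsilon$. Each member of $\mathcal G$ oscillates by less than $2\varepsilon$ on each of $2^{JD}$ intervals partitioning $[0,1)$.

Order an $\varepsilon$-shattered set and group consecutive points into disjoint pairs. In each pair, require the function to lie above the larger threshold and below the smaller one. Its values then differ by at least $2\varepsilon$ within every pair, so every pair is separated by an endpoint of the partition. Hence $\mathrm{fat}_\varepsilon(\mathcal G)\le2\cdot2^{JD}\le C\varepsilon^{-D}$. For $\varepsilon>1$, no point is shattered. ∎
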